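# Dennis–Moré theorems for semismooth SQP without second-order sufficiency, with an application to lifted mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasi-Newton sequential quadratic programming (SQP) for problems with semismooth first derivatives, assuming unit steps and convergence of the primal–dual iterates. Known Dennis–Moré characterizations of primal superlinear convergence require second-order sufficiency or a related regularity of the solution. We show how far this requirement can be removed when the matrices in the subproblems are bounded and uniformly positive definite. For equality constraints and twice continuously differentiable data, it can be removed entirely. In general, suppose that the generalized Hessians do not degenerate along critical directions of positive curvature, and that either the critical cone is a subspace or the second-order necessary condition holds. Then the Dennis–Moré condition implies that either convergence is superlinear or the ratio of consecutive errors tends to 1. The latter is impossible if the data are subanalytic and a descent condition holds. Examples show that none of these assumptions can be omitted. No constraint qualification is used, and solutions may be nonisolated. As an application, we remove second-order sufficiency from the corresponding theorem for lifted complementarity constraints with twice continuously differentiable original data.

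**Keywords:** sequential quadratic programming; semismoothness; Dennis–Moré condition; nonisolated solutions; Łojasiewicz inequality; complementarity constraints

**AMS Subject Classification:** 90C30; 90C33; 90C53; 90C55

## 1. Introduction

This paper is concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad h_i(x)=0,\ i\in\mathcal E,\qquad h_i(x)\le 0,\ i\in\mathcal I, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ have locally Lipschitz-continuous first derivatives, and $\mathcal E,\mathcal I$ partition $\{1,\dots,l\}$. One source of such problems is the mathematical program with complementarity constraints (MPCC)

$$\min f(x)\quad\text{s.t.}\quad G(x)\ge0,\quad H(x)\ge0,\quad\langle G(x),H(x)\rangle=0, \tag{2}$$

with $G,H:\mathbb R^n\to\mathbb R^m$. Its lifted reformulation (see [16] and references therein) is

$$\min f(x)\quad\text{s.t.}\quad(\min\{0,y\})^2-G(x)=0,\quad(\max\{0,y\})^2-H(x)=0, \tag{3}$$

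where the operations on $y\in\mathbb R^m$ are componentwise.

Dennis and Moré [9] characterized superlinear convergence of quasi-Newton methods at nonsingular solutions of smooth equations. Versions for SQP under constraint qualifications were given in [3,6]. Fernández, Izmailov and Solodov [13] dispensed with constraint qualifications, assuming second-order sufficiency or, for equality constraints, noncriticality of the multiplier. Izmailov, Pogosyan and Solodov [16, Theorem 2.3] treated semismooth derivatives and $\mathcal I=\emptyset$ under the second-order condition (14) below, and applied the result to (3). Inequality constraints were added in [15], again under second-order sufficiency.

Further extensions cover generalized equations under strong metric subregularity [7,10], composite problems under second-order sufficiency or noncriticality [19], and perturbed SQP under primal error bounds [20]. For twice continuously differentiable data, each of these hypotheses makes the primal solution locally unique among nearby primal–dual solutions. Fast convergence to nonisolated solutions is known for regularized Newton-type methods under error bounds; see, e.g., [18].

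Linesearch SQP methods, however, are usually analysed with bounded and uniformly positive definite matrices. We show that this property of the algorithm can largely replace regularity of the solution. Our main result, Theorem 2.1, contains [16, Theorem 2.3]. For such matrices, it also establishes the Dennis–Moré characterization in the following settings.

- The data are twice continuously differentiable and the constraints are equalities. No second-order condition of any kind is needed.
- The data are subanalytic (for instance, piecewise polynomial), the constraints are equalities, and a descent condition holds. Only nondegeneracy of the generalized Hessians along directions of positive curvature is required, which is automatic for twice continuously differentiable data.
- The preceding setting with inequality constraints, provided that the critical cone is a subspace or the second-order *necessary* condition holds.

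No constraint qualification or error bound is assumed. The first case is the simplest, and without constraints it is an elementary observation. The other two rest on a dichotomy for the ratio of consecutive errors (Proposition 3), and on the fact that, for subanalytic data and bounded matrices, the Dennis–Moré condition and descent force a linear rate (Proposition 5).

The proof of Proposition 5 uses the length estimate that follows from the Łojasiewicz inequality, as in [1] and, for SQP-type methods, [5]. It also compares a function with its radial derivative and with powers of the distance to the limit. That idea comes from the Bochnak–Łojasiewicz inequality [2] and from the proof of the gradient conjecture [17].

As in [13,16], the analysis is *a posteriori*: unit steps and primal–dual convergence are assumed. We do not claim that any particular update satisfies the Dennis–Moré condition.

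Our notation is as follows. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, with gradient $L'_x$ in $x$. We fix a Karush–Kuhn–Tucker pair $(\bar x,\bar\lambda)$ of (1) and set

$$A=\{i\mid h_i(\bar x)=0\},\qquad A_+=\mathcal E\cup\{i\in\mathcal I\mid\bar\lambda_i>0\}.$$

The critical cone, and its smallest face containing a given $\xi\in C$, are

$$C=\{\xi\mid h'_{A_+}(\bar x)\xi=0,\ h'_{A\setminus A_+}(\bar x)\xi\le0\},$$
$$C(\xi)=\{\eta\in C\mid \langle h_i'(\bar x),\eta\rangle=0\text{ for all }i\in A\text{ with }\langle h_i'(\bar x),\xi\rangle=0\}.$$

If $\mathcal I=\emptyset$, then $C(\xi)=C=\ker h'(\bar x)$. For a closed convex cone $S$, we denote its polar by $S^\circ$ and the Euclidean projector onto it by $\pi_S$. Recall that

$$\|\pi_S(v)\|=\max\{\langle v,\eta\rangle\mid\eta\in S,\ \|\eta\|\le1\}. \tag{4}$$

The symbol $\partial$ stands for the Clarke generalized Jacobian [8], and $\mathcal W(x,\lambda)$ is the generalized Jacobian of $L'_x(\cdot,\lambda)$ at $x$. Its elements are symmetric and locally uniformly bounded. A locally Lipschitz mapping $\Phi$ is *semismooth* at $u$ if it is directionally differentiable there and $\Phi(u+v)-\Phi(u)-\Lambda v=o(\|v\|)$ uniformly in $\Lambda\in\partial\Phi(u+v)$.

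We call the data *smooth* if they are twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. We call them *subanalytic* if their restrictions to some closed ball centred at $\bar x$ have subanalytic graphs. Superlinear convergence always means Q-superlinear convergence.

## 2. Semismooth SQP

We first collect estimates for one SQP step. We then analyse the rate of convergence, and finally relate our assumptions to linesearch globalization.

### 2.1 The basic iteration

Given $x^k$ and a symmetric matrix $H_k$, SQP computes $s^k$ and $\lambda^{k+1}$ satisfying the optimality system of its quadratic subproblem,

$$L'_x(x^k,\lambda^{k+1})+H_ks^k=0, \tag{5}$$
$$h_{\mathcal E}(x^k)+h'_{\mathcal E}(x^k)s^k=0,\qquad 0\le\lambda^{k+1}_{\mathcal I}\perp h_{\mathcal I}(x^k)+h'_{\mathcal I}(x^k)s^k\le0, \tag{6}$$

and sets $x^{k+1}=x^k+s^k$. Our basic assumptions are those of [16]:

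**(A1)** The sequence $\{(x^k,\lambda^k)\}$ is generated in this way and converges to $(\bar x,\bar\lambda)$.

**(A2)** The derivatives of $f$ and $h$ are semismooth at $\bar x$.

We abbreviate

$$e^k=x^k-\bar x,\qquad a_k=\|s^k\|,\qquad\mathcal W_k=\mathcal W(x^k,\lambda^k),$$
$$r^k=L'_x(x^{k+1},\lambda^{k+1}),\qquad\nu^k=(h'(\bar x))^{\rm T}(\lambda^{k+1}-\bar\lambda).$$

Under (A2), let $D(\xi)$ be the derivative of $L'_x(\cdot,\bar\lambda)$ at $\bar x$ in the direction $\xi$. The mapping $D$ is Lipschitz-continuous and positively homogeneous. As $(x,\lambda)\to(\bar x,\bar\lambda)$,

$$L'_x(x,\lambda)=D(x-\bar x)+(h'(\bar x))^{\rm T}(\lambda-\bar\lambda)+o(\|x-\bar x\|), \tag{7}$$
$$W(x-\bar x)=D(x-\bar x)+o(\|x-\bar x\|)\quad\text{uniformly in }W\in\mathcal W(x,\lambda). \tag{8}$$

Here (7) holds because directional derivatives of Lipschitz mappings are first-order approximations. Estimate (8) follows from (A2) and the sum rule $\mathcal W(x,\lambda)v\subset\partial f'(x)v+\sum_i\lambda_i\partial h_i'(x)v$.

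The *curvature* in a direction $\xi$ is

$$q(\xi)=\tfrac12\langle D(\xi),\xi\rangle .$$

By (7), the functions $\xi\mapsto(L(\bar x+t\xi,\bar\lambda)-f(\bar x))/t^2$ and their gradients converge locally uniformly to $q$ and $D$ as $t\to0+$. Hence $q'=D$.

**PROPOSITION 1.** *Assume (A1) and (A2), and let $T_k=\mathcal E\cup\{i\in\mathcal I\mid\lambda_i^{k+1}>0\}$. For all large $k$,*

$$A_+\subset T_k\subset A,\qquad h_{T_k}(x^{k+1})=O(a_k^2), \tag{9}$$

*and there exists $\xi^{k+1}\in C$ such that*

$$\xi^{k+1}=e^{k+1}+o(\|e^k\|),\qquad\nu^k\in C^\circ,\qquad\nu^k\perp C(\xi^{k+1}). \tag{10}$$

*Moreover,*

$$D(e^k)+H_ks^k+\nu^k=o(\|e^k\|), \tag{11}$$
$$(W-H_k)s^k=We^{k+1}+\nu^k+o(\|e^k\|)\quad\text{uniformly in }W\in\mathcal W_k. \tag{12}$$

*Proof.* The inclusions in (9) follow from (A1) and (6). The linearized constraints indexed by $T_k$ hold as equalities, which gives the estimate in (9).

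For $i\in A$,

$$h_i(x^k)+\langle h_i'(x^k),s^k\rangle=\langle h_i'(\bar x),e^{k+1}\rangle+o(\|e^k\|).$$

Thus $e^{k+1}$ satisfies the system $h'_{T_k}(\bar x)\xi=0$, $h'_{A\setminus T_k}(\bar x)\xi\le0$ up to $o(\|e^k\|)$. There are finitely many such systems. Hoffman's bound [12, Lemma 3.2.3] therefore gives an exact solution $\xi^{k+1}$ at distance $o(\|e^k\|)$ from $e^{k+1}$, and $\xi^{k+1}\in C$.

The vector $\nu^k$ is a linear combination of $h_i'(\bar x)$, $i\in T_k$, with positive coefficients for $i\notin A_+$. This proves the rest of (10). Finally, (5) and (7) give (11), while (8) and (11) give (12). ∎

### 2.2 Primal superlinear convergence of quasi-Newton versions

The Dennis–Moré condition of [15,16] is

$$\max_{W\in\mathcal W_k}\|\pi_C((W-H_k)s^k)\|=o(\|s^k\|). \tag{13}$$

For $\mathcal I=\emptyset$, it is shown in [16, Theorem 2.3] that (13) is necessary for superlinear convergence of $\{x^k\}$, and sufficient provided that

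$$\liminf_{k\to\infty}\max_{W\in\mathcal W_k}\langle W\xi,\xi\rangle>0\quad\forall\xi\in C\setminus\{0\}. \tag{14}$$

Define the cone of *degenerate directions*

$$Z=\Big\{\xi\in C\ \Big|\ \liminf_{k\to\infty}\max_{W\in\mathcal W_k}\|\pi_{C(\xi)}(W\xi)\|=0\Big\}.$$

Since $\xi\in C(\xi)$, (4) shows that (14) implies $Z=\{0\}$. Our main interest is the case $Z\ne\{0\}$, for which we use the following conditions:

$$\{H_k\}\text{ is bounded, and }\langle H_k\xi,\xi\rangle\ge\gamma\|\xi\|^2\ \ \forall\xi\in C-C,\ \forall k,\text{ for some }\gamma>0; \tag{15}$$
$$q(\xi)\le0\quad\forall\xi\in Z; \tag{16}$$
$$C\text{ is a subspace,}\quad\text{or}\quad q(\xi)\ge0\ \ \forall\xi\in C; \tag{17}$$
$$\sum_{j>k}a_j^2=O\big(\max\{0,f(x^{k+1})-f(\bar x)\}+a_k^2\big). \tag{18}$$

Condition (16) says that no direction of positive curvature is degenerate. It always holds for smooth data: all matrices in $\mathcal W_k$ then tend to the Hessian $\bar W$ of $L(\cdot,\bar\lambda)$ at $\bar x$, and $\pi_{C(\xi)}(\bar W\xi)=0$ implies $\langle\bar W\xi,\xi\rangle\le0$. Condition (17) always holds for equality constraints. The descent condition (18) is discussed in Section 2.3.

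Call an infinite set $\mathcal K$ of indices *slow* if $e^{k+1}\ne0$ and $\|e^k\|=O(\|e^{k+1}\|)$ for $k\in\mathcal K$. Convergence is superlinear if and only if there is no slow set.

**PROPOSITION 2.** *Assume (A1), (A2) and (13). If $\mathcal K$ is slow, then every accumulation point of $\{e^{k+1}/\|e^{k+1}\|\}_{k\in\mathcal K}$ belongs to $Z$.*

*Proof.* Pass to a subsequence converging to $\xi$. By (10), also $\xi^{k+1}/\|e^{k+1}\|\to\xi$, so $\xi\in C$. Every strict inequality $\langle h_i'(\bar x),\xi\rangle<0$ is inherited by $\xi^{k+1}$ for large $k$. Hence $C(\xi)\subset C(\xi^{k+1})$, and $\nu^k\perp C(\xi)$.

By (4), (12) and (13), uniformly in $W\in\mathcal W_k$ and in $\eta\in C(\xi)$ with $\|\eta\|\le1$,

$$\langle We^{k+1},\eta\rangle=\langle(W-H_k)s^k,\eta\rangle+o(\|e^k\|)\le o(a_k+\|e^k\|)=o(\|e^{k+1}\|).$$

Dividing by $\|e^{k+1}\|$ and using (4) again, we obtain $\xi\in Z$. ∎

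The next result shows that, late in the process, a single slow step makes all subsequent steps slow.

**PROPOSITION 3.** *Assume (A1), (A2), (13) and (15)–(17). Then either $\{x^k\}$ converges superlinearly, or $e^k\ne0$ for all large $k$ and $\|e^{k+1}\|/\|e^k\|\to1$.*

*Proof.* We claim that, for every slow set $\mathcal K$,

$$a_{k+1}=o(\|e^{k+1}\|),\qquad k\in\mathcal K. \tag{19}$$

Suppose not. Write $j=k+1$ and $t_j=\|e^j\|+a_j$, and choose $W_j\in\mathcal W_j$. By (11), $\nu^j=O(t_j)$. Along a suitable subsequence,

$$e^j/t_j\to\xi,\quad e^{j+1}/t_j\to\eta,\quad\nu^j/t_j\to\nu,\quad H_j\to\bar H,\quad W_j\to W,$$

with $\eta\ne\xi$. Proposition 2 gives $\xi\in Z$ (possibly $\xi=0$). Passing to the limit in (10) and (11), we find

$$\eta\in C,\qquad\nu\in C^\circ,\qquad\langle\nu,\eta\rangle=0,\qquad D(\xi)+\bar H(\eta-\xi)+\nu=0.$$

Multiplying the last equality by $\eta-\xi$ and using (15) and (16) yields

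$$0<\gamma\|\eta-\xi\|^2\le2q(\xi)-\langle D(\xi),\eta\rangle+\langle\nu,\xi\rangle\le-\langle D(\xi),\eta\rangle. \tag{20}$$

Suppose first that $C$ is a subspace. Then (12) and (13) give $\pi_C(W\eta)=0$, and (8) gives $W\xi=D(\xi)$. By symmetry, $\langle D(\xi),\eta\rangle=\langle\xi,W\eta\rangle=0$, contradicting (20).

Suppose instead that $q\ge0$ on $C$. Then $\xi$ minimizes $q$ over $C$, by (16). Since $\xi+t\eta\in C$ for $t\ge0$ and $q'=D$, we get $\langle D(\xi),\eta\rangle\ge0$, again contradicting (20). This proves (19).

If convergence is not superlinear, there is $\beta\in(0,1/2)$ for which $\mathcal K=\{k\mid\|e^{k+1}\|>\beta\|e^k\|\}$ is infinite, and hence slow. For large $k\in\mathcal K$, (19) gives $\|e^{k+2}\|\ge\|e^{k+1}\|/2$, so $k+1\in\mathcal K$. Thus $\mathcal K$ contains all large indices, and (19) gives the second alternative. ∎

To exclude that alternative, we use standard facts from subanalytic geometry [4,11]. Bounded sets defined by inequalities involving subanalytic data and their derivatives are subanalytic. In addition:

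- If $u$ lies in the closure of a subanalytic set, there is an analytic curve $u(t)$ with $u(0)=u$ that lies in the set for small $t>0$.
- A continuous subanalytic function on $[0,t_0]$ is given near 0 by a convergent series in a fractional power of $t$.
- If $\phi$ is continuously differentiable and subanalytic near a critical point $\bar u$, then $|\phi(u)-\phi(\bar u)|^\theta=O(\|\phi'(u)\|)$ near $\bar u$ for some $\theta\in[1/2,1)$. This is the Łojasiewicz inequality [4, Theorem 3.1].

For $A_+\subset T\subset A$, let $L_T(x,\mu)=f(x)+\langle\mu,h_T(x)\rangle$. The point $(\bar x,\bar\lambda_T)$ is critical for $L_T$, with value $f(\bar x)$.

**PROPOSITION 4.** *Let the data be subanalytic, $A_+\subset T\subset A$, and $\varepsilon>0$. For all $(x,\mu)$ close enough to $(\bar x,\bar\lambda_T)$,*

$$L_T(x,\mu)-f(\bar x)\le\max\{0,\langle g,e\rangle\}+\varepsilon\big(\|g\|\|e\|+\|h_T(x)\|\big), \tag{21}$$

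*where $e=x-\bar x$ and $g=(L_T)'_x(x,\mu)$.*

*Proof.* Otherwise there is an analytic curve $(x(t),\mu(t))$, starting at $(\bar x,\bar\lambda_T)$, along which (21) fails for small $t>0$. Let $\ell(t)>0$ be the left-hand side of (21) on this curve.

Since $L_T(\bar x,\cdot)\equiv f(\bar x)$ and the starting point is critical, $\ell(t)=o(\|e(t)\|)$. In particular $e\not\equiv0$. If $\alpha$ and $\beta$ are the orders of vanishing of $e$ and $\ell$ at 0, then $\beta>\alpha\ge1$. The series expansions give

$$t\ell'(t)=(\beta+o(1))\ell(t),\qquad te'(t)=\alpha e(t)+O(t\|e(t)\|),\qquad t\mu'(t)=O(t).$$

By the chain rule, for small $t>0$,

$$\alpha\ell\le t\ell'=\alpha\langle g,e\rangle+O(t)\big(\|g\|\|e\|+\|h_T(x)\|\big).$$

So (21) holds for small $t>0$, a contradiction. ∎

The following result requires no second-order assumption at all.

**PROPOSITION 5.** *Assume (A1), (A2), (13) and (18). Let the data be subanalytic and $\{H_k\}$ bounded. Then $\|e^k\|=O(a_k)$, and $\{x^k\}$ converges R-linearly.*

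*Proof.* Set

$$F_k=\sum_{j\ge k}a_j^2,\qquad\ell_k=\max\{0,L(x^{k+1},\lambda^{k+1})-f(\bar x)\}.$$

If some $F_k$ vanishes, the primal sequence is eventually constant. So let $F_k>0$ for all $k$. Note that $L(x^{k+1},\lambda^{k+1})=L_{T_k}(x^{k+1},\lambda^{k+1}_{T_k})$, and that $T_k$ takes finitely many values. By (5), (9) and (18),

$$r^k=O(a_k),\qquad F_k=O(\ell_k+a_k^2). \tag{22}$$

*Step 1: a bound on the error.* The Łojasiewicz inequality for the functions $L_T$, together with (9) and (22), gives $\ell_k^\theta=O(a_k)$ for some $\theta\in[1/2,1)$. Hence $F_k^\theta=O(a_k)$. By concavity, for some $c>0$ and all large $k$,

$$F_k^{1-\theta}-F_{k+1}^{1-\theta}\ge(1-\theta)F_k^{-\theta}a_k^2\ge c\,a_k.$$

Summation yields

$$\|e^k\|\le\sum_{j\ge k}a_j=O(F_k^{1-\theta}). \tag{23}$$

*Step 2: the radial derivative.* Choose $W_k\in\mathcal W_k$. By (5) and the mean-value theorem [8, Proposition 2.6.5],

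$$r^k=(V_k-H_k)s^k, \tag{24}$$

where $V_k$ is a convex combination of matrices from the sets $\mathcal W(x,\lambda^{k+1})$, $x\in[x^k,x^{k+1}]$. For such $x$, both $e^k$ and $e^{k+1}$ are within $a_k$ of $x-\bar x$. Hence, by (8), both $V_ke^{k+1}$ and $W_ke^{k+1}$ equal $D(e^k)+O(a_k)+o(\|e^k\|)$. Using symmetry, and then (4), (10) and (13), we obtain

$$\begin{aligned}\langle r^k,e^{k+1}\rangle&=\langle s^k,(V_k-W_k)e^{k+1}\rangle+\langle(W_k-H_k)s^k,\xi^{k+1}\rangle+o(a_k\|e^k\|)\\&\le O(a_k^2)+o(a_k\|e^k\|).\end{aligned}$$

Proposition 4, with (9) and (22), shows that $\ell_k$ satisfies the same bound. Thus there are $M\ge1$ and $\varepsilon_k\to0+$ such that, for large $k$,

$$F_k\le Ma_k^2+\varepsilon_ka_k\|e^k\|. \tag{25}$$

*Step 3: comparison of the two bounds.* Fix $p>1/(1-\theta)$, so that $p>2$, and let $\delta=1/(2Mp)$. Take $k_0$ such that (25) holds and $\varepsilon_k\le M\delta$ for all $k\ge k_0$. Suppose that, for some $k\ge k_0$,

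$$F_k\le\delta^2\|e^k\|^2. \tag{26}$$

Then $t=a_k/\|e^k\|\le\delta$, and (25) gives $F_k\le a_k\|e^k\|/p$. Hence $a_k^2\ge ptF_k$, and

$$F_{k+1}\le(1-pt)F_k\le(1-t)^pF_k,\qquad\|e^{k+1}\|\ge(1-t)\|e^k\|.$$

Therefore neither $F_k/\|e^k\|^2$ nor $F_k/\|e^k\|^p$ increases from $k$ to $k+1$. By induction, (26) holds at all later indices $j$, and $F_j=O(\|e^j\|^p)$. With (23), this gives $F_j=O(F_j^{p(1-\theta)})$, which is impossible since $0<F_j\to0$.

Thus $\|e^k\|<\sqrt{F_k}/\delta$ for all $k\ge k_0$. Since $a_k\le\sqrt{F_k}$, (25) now gives $F_k\le2Ma_k^2$ for large $k$. Consequently $\|e^k\|=O(\sqrt{F_k})=O(a_k)$ and $F_{k+1}\le(1-1/(2M))F_k$. ∎

For equality constraints there is also a characterization that does not require semismoothness. It uses the residual form of the Dennis–Moré condition, familiar at regular solutions from [9,10].

**PROPOSITION 6.** *Let $\mathcal I=\emptyset$, assume (A1), and let $\{H_k\}$ be bounded. If*

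$$\pi_C(r^k)=o(a_k), \tag{27}$$

*then*

$$h'(\bar x)s^{k+1}=o(a_k+a_{k+1}),\qquad\langle H_{k+1}s^{k+1},s^{k+1}\rangle=o(a_k^2+a_{k+1}^2). \tag{28}$$

*Under (15), condition (27) is equivalent to superlinear convergence of $\{x^k\}$.*

*Proof.* The first estimate in (28) follows from $h'(x^{k+1})s^{k+1}=-h(x^{k+1})=O(a_k^2)$. It implies $\operatorname{dist}(s^{k+1},C)=o(a_k+a_{k+1})$. By (5) and (6) at iteration $k+1$,

$$\langle H_{k+1}s^{k+1},s^{k+1}\rangle=-\langle r^k,s^{k+1}\rangle+\langle\lambda^{k+2}-\lambda^{k+1},h(x^{k+1})\rangle.$$

The last term is $o(a_k^2)$. Also $r^k=O(a_k)$ by (5), and

$$|\langle r^k,s^{k+1}\rangle|\le\|\pi_C(r^k)\|a_{k+1}+\|r^k\|\operatorname{dist}(s^{k+1},C).$$

This proves (28).

Under (15), (28) yields $\gamma a_{k+1}^2\le o(a_k^2+a_{k+1}^2)$, so $a_{k+1}=o(a_k)$. Then

$$\|e^{k+1}\|\le\sum_{j>k}a_j=o(a_k)=o(\|e^k\|+\|e^{k+1}\|), \tag{29}$$

which gives superlinear convergence. Conversely, $r^k=\nu^k+O(\|e^{k+1}\|)$ and $\nu^k\perp C$, so superlinear convergence implies (27). ∎

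We can now state the main result.

**THEOREM 2.1.** *Assume (A1) and (A2). If $\{x^k\}$ converges superlinearly, then the Dennis–Moré condition (13) and the descent condition (18) hold.*

*Conversely, (13) implies superlinear convergence of $\{x^k\}$ in each of the following cases.*

*(a) $Z=\{0\}$. This holds, in particular, under (14).*

*(b) The data are smooth, $A=A_+$ (for example, $\mathcal I=\emptyset$), and (15) holds.*

*(c) Conditions (15)–(17) hold and $\{x^k\}$ converges R-linearly.*

*(d) The data are subanalytic and (15)–(18) hold.*

*Proof.* Let convergence be superlinear. Then $\|e^k\|=O(a_k)$. Since $\pi_C$ is nonexpansive and $\pi_C(\nu^k)=0$, (12) gives (13). Moreover, $a_{k+1}\le a_k/2$ for large $k$, which gives (18).

Now assume (13). In case (a), Proposition 2 shows that there is no slow set.

In case (b), $T_k=A$ for large $k$. The tail of the sequence is therefore an SQP sequence for the constraints $h_A(x)=0$, with the same $C$ and $r^k$. By smoothness, $V_k-W_k\to0$ in (24), so (13) implies (27). Proposition 6 applies.

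In case (c), the second alternative of Proposition 3 would give $\|e^k\|^{1/k}\to1$, contradicting R-linear convergence. Case (d) reduces to case (c) by Proposition 5. ∎

*Remark 1.* The necessity of (13) is known from [15,16]. Together with it, case (a) already contains [16, Theorem 2.3], and it places no restriction on $H_k$. For smooth data and equality constraints, $Z=\{0\}$ is the noncriticality assumption of [13]. Cases (b)–(d) allow critical multipliers and nonisolated solutions.

*Remark 2.* For real-analytic data, (A2), subanalyticity and (16) are automatic. Under (15) and (18), the second-order sufficient condition in the inequality-constrained characterization [13, Theorem 4.1] can therefore be replaced by nonnegativity of the Hessian of the Lagrangian on $C$. Strict complementarity is not needed.

### 2.3 Relation to globalization

Let

$$\varphi_c(x)=f(x)+c\big(\|h_{\mathcal E}(x)\|_1+\|\max\{0,h_{\mathcal I}(x)\}\|_1\big).$$

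For $c\ge\|\lambda^{k+1}\|_\infty$, the derivative of $\varphi_c$ at $x^k$ in the direction $s^k$ is at most $-\langle H_ks^k,s^k\rangle$ [14]. Suppose that the matrices $H_k$ are bounded and uniformly positive definite on $\mathbb R^n$, so that (15) holds. If $c$ is eventually constant and unit steps pass the Armijo test, then, for some $\varepsilon>0$ and all large $k$,

$$\varphi_c(x^{k+1})\le\varphi_c(x^k)-\varepsilon a_k^2. \tag{30}$$

By (6), $\varphi_c(x^{k+1})=f(x^{k+1})+O(a_k^2)$. Summing (30) from $k+1$ onwards therefore gives (18).

Unlike (30), which can fail because of the Maratos effect, (18) holds for every superlinearly convergent sequence. So for subanalytic data, under (A1), (A2) and (15)–(17), superlinear convergence is equivalent to (13) and (18) together.

## 3. Semismooth SQP for lifted MPCC

For problem (3), the structure of the constraints makes subanalyticity and descent unnecessary.

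### 3.1 Preliminaries

The primal variable is now $(x,y)$, so $s^k=(x^{k+1}-x^k,y^{k+1}-y^k)$, and the multiplier is $\lambda=(\lambda_G,\lambda_H)$. Let $(\bar x,\bar y,\bar\lambda)$ solve the Lagrange system of (3). Define

$$\mathcal L(x,\lambda)=f(x)-\langle\lambda_G,G(x)\rangle-\langle\lambda_H,H(x)\rangle,$$
$$I_G=\{i\mid G_i(\bar x)=0\},\qquad I_H=\{i\mid H_i(\bar x)=0\},\qquad I_0=I_G\cap I_H=\{i\mid\bar y_i=0\},$$
$$K=\{\xi\mid G'_{I_G}(\bar x)\xi=0,\ H'_{I_H}(\bar x)\xi=0\}.$$

The constraint Jacobian of (3) at $(\bar x,\bar y)$ maps $(\xi,\eta)$ to the vector with components

$$2\min\{0,\bar y_i\}\eta_i-\langle G_i'(\bar x),\xi\rangle,\qquad2\max\{0,\bar y_i\}\eta_i-\langle H_i'(\bar x),\xi\rangle. \tag{31}$$

In particular, $C\subset K\times\mathbb R^m$. Let

$$J=\{i\in I_0\mid\min\{(\bar\lambda_G)_i,(\bar\lambda_H)_i\}\le0\}.$$

The upper-level strict complementarity condition (ULSCC) means that $J=\emptyset$.

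The method of [16] uses the subproblem matrices

$$\begin{pmatrix}B_k&0\\0&2\operatorname{diag}(d^k)\end{pmatrix},\qquad d_i^k=\max\{\hat\lambda_i^k,\rho_k\}. \tag{32}$$

Here $B_k$ is symmetric and $0\le\rho_k\to0$. The number $\hat\lambda_i^k$ equals $(\lambda_G^k)_i$ if $y_i^k<0$, equals $(\lambda_H^k)_i$ if $y_i^k>0$, and is either of them if $y_i^k=0$.

### 3.2 Local rate of convergence

By [16, Theorem 3.2], the condition

$$\pi_K\big((B_k-\mathcal L''_{xx}(x^k,\lambda^k))(x^{k+1}-x^k)\big)=o(\|s^k\|) \tag{33}$$

characterizes superlinear convergence if ULSCC holds and $\mathcal L''_{xx}(\bar x,\bar\lambda)$ is positive definite on $K$. We replace the latter assumption by a property of $B_k$ that the global convergence result [16, Theorem 3.3] already requires.

**THEOREM 3.1.** *Let $f,G,H$ be twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. Let SQP for (3), with unit steps and matrices (32), generate a sequence converging to $(\bar x,\bar y,\bar\lambda)$. Suppose that $\{B_k\}$ is bounded and uniformly positive definite on $K$.*

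*Then $\{(x^k,y^k)\}$ converges superlinearly if and only if (33) holds and*

$$y_J^{k+1}=o(\|s^k\|). \tag{34}$$

*In particular, under ULSCC, superlinear convergence is equivalent to (33).*

*Proof.* Write $r^k=(r_x^k,r_y^k)$. The $x$-part of (5) gives

$$r_x^k=(\mathcal L''_{xx}(x^k,\lambda^k)-B_k)(x^{k+1}-x^k)+o(a_k),$$

so (33) is equivalent to $\pi_K(r_x^k)=o(a_k)$. By definition,

$$(r_y^k)_i=2(\lambda_G^{k+1})_i\min\{0,y_i^{k+1}\}+2(\lambda_H^{k+1})_i\max\{0,y_i^{k+1}\}.$$

The $y$-part of (5) reads

$$d_i^k(y_i^{k+1}-y_i^k)+(\lambda_G^{k+1})_i\min\{0,y_i^k\}+(\lambda_H^{k+1})_i\max\{0,y_i^k\}=0. \tag{35}$$

If $i\notin I_G$, then $\bar y_i<0$ and $(\bar\lambda_G)_i=0$, so $d_i^k\to0$. The case $i\notin I_H$ is symmetric. Hence (35) gives

$$(\lambda_G^{k+1})_i=o(a_k),\ \ i\notin I_G,\qquad(\lambda_H^{k+1})_i=o(a_k),\ \ i\notin I_H. \tag{36}$$

Suppose that convergence is superlinear. Then (34) holds because $\bar y_J=0$. Moreover,

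$$r_x^k=-(G'(\bar x))^{\rm T}(\lambda_G^{k+1}-\bar\lambda_G)-(H'(\bar x))^{\rm T}(\lambda_H^{k+1}-\bar\lambda_H)+o(a_k).$$

Projecting onto $K$ and using (36), we obtain (33).

Conversely, assume (33) and (34). For $i\in I_0\setminus J$ and large $k$, $d_i^k=\hat\lambda_i^k$ is bounded away from zero. Since $\lambda^{k+1}-\lambda^k\to0$, (35) gives $y_i^{k+1}=o(|y_i^k|)$, and hence $y_i^{k+1}=o(a_k)$. Together with (34),

$$y_{I_0}^{k+1}=o(a_k). \tag{37}$$

By (36) and (37), $r_y^k=o(a_k)$. Since $C\subset K\times\mathbb R^m$, condition (27) follows, and so (28) holds for the matrices (32).

Write $s^{k+1}=(\xi,\eta)$ and $b_k=a_k+a_{k+1}$. By the first estimate in (28), all the quantities (31) are $o(b_k)$. Thus $\operatorname{dist}(\xi,K)=o(b_k)$. By the second estimate and $d^{k+1}\ge0$, we have $\langle B_{k+1}\xi,\xi\rangle\le o(b_k^2)$. It follows that $\xi=o(b_k)$.

Now $\eta_i=o(b_k)$ for $i\notin I_0$ by (31), and for $i\in I_0$ by (37) at $k$ and $k+1$. Hence $a_{k+1}=o(a_k)$, and (29) completes the proof. ∎

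*Remark 3.* Condition (34) cannot be omitted. Let $f(x)=\|x\|^2/2$ on $\mathbb R^2$, $G(x)=x_1$, $H(x)=x_2$, and let $B_k$ be the identity, so that (33) holds. With $\kappa=(\sqrt5-1)/2$, put

$$x^k=\lambda^k=(0,\kappa^{2k+1}),\qquad y^k=\kappa^k.$$

The identities $\kappa^2=1-\kappa$ and $\kappa^3=2\kappa-1$ show that this is an SQP sequence whenever $\rho_k\le\kappa^{2k+1}$. It converges only linearly.

## 4. Sharpness of the assumptions

We show that each hypothesis in Theorem 2.1(d) is needed. Write $g^k=f'(x^k)$. If $g^k=O(a_k)$ and $-\langle g^k,s^k\rangle\ge ca_k^2>0$ for some constant $c$, then the BFGS matrices

$$H_k=\mathrm{Id}-\frac{s^k(s^k)^{\rm T}}{a_k^2}-\frac{g^k(g^k)^{\rm T}}{\langle g^k,s^k\rangle} \tag{38}$$

satisfy $H_ks^k=-g^k$. They also satisfy (15), since they are positive definite and depend continuously on $(s^k,g^k)/a_k$, which ranges over a compact set. Below we discard finitely many initial terms when necessary.

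For unconstrained subanalytic problems, a directional form of (16) is exactly what is required.

**THEOREM 4.1.** *Let (1) have no constraints, let $f$ be subanalytic, and assume (A2). The following are equivalent.*

*(i) Every sequence satisfying (A1), (13), (15) and (30) converges superlinearly.*

*(ii) There are no $u,\xi$ with $q(u)>0$ and $q(\xi)>0$, and sequences $t_j\to0+$, $u^j\to u$, such that*

$$\max\{\|W\xi\|\mid W\in\partial f'(\bar x+t_ju^j)\}\to0. \tag{39}$$

*Proof.* Assume (ii), and take a sequence as in (i). By (5) and (15), $a_k=O(\|e^k\|)$, so we may suppose that $e^k\ne0$ for all $k$. By (12) and (13),

$$We^{k+1}=o(\|e^k\|)\quad\text{uniformly in }W\in\mathcal W_k. \tag{40}$$

Using (8), (11) and symmetry, we get

$$\gamma a_k^2\le2q(e^k)-\langle e^k,We^{k+1}\rangle+o(\|e^k\|^2)=2q(e^k)+o(\|e^k\|^2).$$

Proposition 5 gives $\|e^k\|=O(a_k)$. Hence $q$ is positive at every accumulation point of $\{e^k/\|e^k\|\}$. If a slow set existed, then by (40), limits $u$ of $e^k/\|e^k\|$ and $\xi$ of $e^{k+1}/\|e^{k+1}\|$ along a subsequence of it would satisfy (39). This proves (i).

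Now suppose that (ii) fails. Rescale $\xi$ so that $q(\xi)<q(u)$, and pass to a subsequence with $t_{j+1}=o(t_j)$. By (8), (39) and symmetry, $\langle D(u),\xi\rangle=0$. Set

$$x^{2j}=\bar x+t_ju^j,\qquad x^{2j+1}=\bar x+t_j\xi.$$

Then $(s^k,g^k)/t_j$ tends to $(\xi-u,D(u))$ for $k=2j$, and to $(-\xi,D(\xi))$ for $k=2j+1$. The inner products within these pairs are $-2q(u)$ and $-2q(\xi)$, so (38) applies.

Condition (13) follows from (12), by (39) for even $k$ and by $t_{j+1}=o(t_j)$ for odd $k$. The decreases of $f$ are $t_j^2(q(u)-q(\xi)+o(1))$ and $t_j^2(q(\xi)+o(1))$, which gives (30). Yet $\|e^{2j+1}\|/\|e^{2j}\|\to\|\xi\|/\|u\|>0$, so (i) fails. ∎

*Example 4.2 (condition (16)).* The function

$$f(x)=\max\{0,x_1\}^2+\max\{0,x_2-x_1\}^2+\max\{0,-x_2-x_1\}^2$$

is convex, piecewise quadratic and positive away from $\bar x=0$. It equals $x_1^2$ near the open ray through $u=(1,0)$, so (ii) fails with $\xi=(0,1)$. Thus even convexity and quadratic growth cannot replace (16).

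*Example 4.3 (descent).* Let $\bar x=0$ and

$$f(x)=2x_2^2-\tfrac32\max\{0,|x_2|-x_1^2\}^2.$$

This piecewise polynomial function has a semismooth gradient and is minimized on the line $x_2=0$. Here $q(\xi)=\xi_2^2/2$. For $x^k=(1/k,\,3(-1)^k/k^2)$,

$$k^2g^k=(0,6(-1)^k)+o(1),\qquad k^2s^k=(-1,-6(-1)^k)+o(1),\qquad f''(x^k)\to\operatorname{diag}(0,1).$$

With (38), conditions (13) and (15)–(17) hold, $Z$ being the $x_1$-axis. Nevertheless, $\|e^{k+1}\|/\|e^k\|\to1$. So the second alternative of Proposition 3 does occur, and (18) is needed.

For the same function, $x^k=(0,1/k!)$ with the matrices (38) satisfies (13) and all the hypotheses of Theorem 2.1(d), although (14) fails.

*Example 4.4 (subanalyticity).* In polar coordinates $(\rho,\vartheta)$ on $\mathbb R^2$, let

$$f_0=\rho^3\big(\tfrac13-\tfrac14\sin(4\vartheta+4\log\rho)\big),\qquad f_0(0)=0.$$

This function is twice continuously differentiable, with $f_0''(x)=O(\|x\|)$. Let $x^k$ have coordinates $\rho=1/k$, $\vartheta=\log k$, and let $n^k,\tau^k$ be the radial and angular unit vectors there. Then

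$$f_0(x^k)=\frac1{3k^3},\qquad f_0'(x^k)=-\frac{\tau^k}{k^2},\qquad s^k=\frac{\tau^k-n^k}{k^2}+O(k^{-3}).$$

Take an infinitely differentiable $\psi\ge0$, supported in $[-1,1]$ and equal to 1 near 0. Define

$$p_k(x)=\tfrac12v^2\psi(k^4v)\psi(k^3u),\qquad u=\langle x-x^k,n^k\rangle,\quad v=\langle x-x^k,\tau^k\rangle.$$

For $k\ge k_0$ with $k_0$ large, the supports of these functions are disjoint. On them, $p_k'=O(k^{-4})$, $p_k''=O(1)$ and $p_k''n^k=O(1/k)$.

Hence $f=f_0+\sum_{k\ge k_0}p_k$ has a locally Lipschitz gradient, and both $f'(x)$ and $f''(x)x$ are $O(\|x\|^2)$ for $x\ne0$. So $f'$ is semismooth at the minimizer $\bar x=0$, with $D=0$, and (16) holds.

At $x^k$, the value and gradient of $f$ are those of $f_0$, while $f''(x^k)=\tau^k(\tau^k)^{\rm T}+O(1/k)$. With (38), conditions (13), (15), (17) and (30) hold as well. But $\|e^k\|=1/k$.

*Example 4.5 (conditions (15) and (17)).* Newton's method for $f(x)=x^4$ satisfies (13) and (16)–(18), and converges with ratio $2/3$. So (15) is needed.

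For (17), consider $f(x)=-x_1x_2$ subject to $x\ge0$, at the stationary point $\bar x=0$. Let $\lambda^k=0$, and let $x^k=2^{-k}(1,0)$ for even $k$ and $x^k=2^{-k}(0,1)$ for odd $k$. With (38), this is an SQP sequence satisfying (15), (16) and (18). Since $(f''(x^k)-H_k)s^k=f'(x^{k+1})\le0$ and $C=\mathbb R^2_+$, it also satisfies (13). It converges with ratio $1/2$.
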